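# Matching Pursuit with Exact Projections over Arbitrary Dictionaries: A Sharp Condition Number Threshold, and What Restricted Isometry Adds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tran, Nguyen and Nguyen give a linear convergence bound for gradient matching pursuit. It requires a dictionary with the restricted isometry property (RIP) and a nearly perfectly conditioned loss. We remove the RIP assumption. For every integer $t\ge2$, a pursuit that keeps $t-1$ estimates and uses exact $k$-sparse projections converges linearly, up to a noise term, whenever the restricted condition number $\kappa$ of order $tk$ is less than $t$. If the dictionary has RIP constant $\delta$ of order $tk$, a version using only inner products converges when $\kappa(1+\delta)/(1-\delta)<t$.

The threshold $t$ is sharp: for each $\kappa>t$ there are dictionaries on which every method based on values and gradients needs $e^{\Omega(k)}$ queries. For noiseless problems over dictionaries with RIP constant $\delta$, we also locate the boundary between polynomial and exponential query complexity. It lies between $c(\delta)t-16$ and $c(\delta)t$, where $c(\delta)=4(1-\delta)/(1+\delta)$ for $\delta\le1/3$ and $c(\delta)=(1+\delta)/(2\delta)$ for $\delta\ge1/3$.

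**Keywords:** Signal recovery, Matching pursuit, Coherent dictionaries, Restricted strong convexity, Query complexity

## 1. Introduction

Many recovery problems in compressed sampling have the form

$$\min_x\ \ell(x)\quad\text{subject to}\quad x\in\Sigma_k. \tag{1}$$

Here $D\subset\mathbb R^N$ is a dictionary of atoms, and $\Sigma_k$ is the set of linear combinations of at most $k$ atoms. We assume that $\Sigma_k$ is closed. This holds for every finite dictionary and for the dictionary of rank-one matrices. All norms are Euclidean.

The loss $\ell$ is differentiable and need not be convex. Throughout, $t\ge2$ is an integer and $\ell$ satisfies restricted strong convexity and smoothness (D-RSC and D-RSS) of order $tk$:

$$\frac\mu2\|y-x\|^2\le \ell(y)-\ell(x)-\langle\nabla\ell(x),y-x\rangle\le\frac L2\|y-x\|^2 \tag{2}$$

whenever $x$ and $y$ lie in the span of one set of at most $tk$ atoms. Here $0<\mu\le L$, and we put $\kappa=L/\mu$.

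A finite dictionary $D=(d_1,\dots,d_p)$ has the RIP with constant $\delta\in[0,1)$ if

$$(1-\delta)\|\alpha\|^2\le\|D\alpha\|^2\le(1+\delta)\|\alpha\|^2\quad\text{for all $tk$-sparse }\alpha. \tag{3}$$

In that case we write $\chi=(1+\delta)/(1-\delta)$. We assume (3) only where we say so.

How large may $\kappa$ be, and how does the answer depend on the dictionary? The closest earlier results fall into two groups.

*General dictionaries.* With exact projections onto $\Sigma_k$, projected gradient descent for least squares converges when $\kappa<3/2$ at order $2k$ [2]. This was later improved to $\kappa<2$ [3]. Signal Space CoSaMP [4] and gradient matching pursuit [5] work at order $4k$ and need $\kappa$ close to 1.

*The standard basis.* Here every $\kappa$ can be handled at order $O(\kappa k)$ [6], [7]. Conditionally on a small-set expansion hypothesis, no polynomial-time sparse least squares algorithm achieves a smaller power of $\kappa$ [8]. For least squares and $t\ge2$, the sharp condition for $\ell_1$ minimization is $\kappa<(\sqrt t+\sqrt{t-1})^2\approx4t$ [9]. These results can be applied to $\alpha\mapsto\ell(D\alpha)$, but this replaces $\kappa$ by $\kappa\chi$. The admissible range of $\kappa$ then disappears as $\delta\to1$.

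We show that every dictionary admits $\kappa<t$, and that $t$ is the best constant. We also determine the gain that the RIP provides, up to an additive constant. It is a factor between 1 and 4.

## 2. Matching pursuit algorithm

Gradient matching pursuit follows the pattern of CoSaMP [10]. It selects $2k$ atoms from the gradient, merges them with the current support, minimizes $\ell$ on their span, and prunes the result to $k$ atoms. Selection and pruning use exact sparse projections.

The DRMP algorithm of Tran, Nguyen and Nguyen [1] replaces these projections by inner products and assumes (3). Their main theorem states that

$$\|x^{m+1}-\hat x\|\le\varphi\|x^m-\hat x\|+C\sqrt k\,\epsilon(\hat x),\qquad \epsilon(\hat x)=\max_i|\langle\nabla\ell(\hat x),d_i\rangle|,$$

where $\hat x$ solves (1) and $C$ depends on the restricted constants. When all these constants are taken at order $4k$, their factor is $\varphi=\sqrt{2\kappa\chi(\kappa\chi-1)}$. The bound therefore contracts when

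$$\kappa\chi<\frac{1+\sqrt3}{2}\approx1.37. \tag{4}$$

One source of loss in such analyses is pruning, which may double the error. The algorithm below never prunes a merged estimate. It keeps several $k$-sparse estimates, evaluates the gradient at their mean, and exchanges one of them in each iteration.

## 3. Development of the matching pursuit algorithm

Let $\Pi_k(x)$ be any nearest point to $x$ in $\Sigma_k$.

**Algorithm EMP (exchange matching pursuit)**

> **Input:** $k,t,\mu,L$ and a stopping rule.
>
> **Initialize:** $n=t-1$, $\beta=\mu+(L-\mu)/n$, and $x_1=\dots=x_n=0$.
>
> **Loop:**
>
> - *Combine:* $z=\frac1n\sum_jx_j$.
> - *Assign:* $u_j=\nabla\ell(z)+\mu(x_j-z)$ for each $j$.
> - *Identify:* $y_j=\Pi_k(x_j-u_j/\beta)$ for each $j$.
> - *Select:* an index $j$ minimizing $\langle u_j,y_j-x_j\rangle+\frac\beta2\|y_j-x_j\|^2$.
> - *Update:* replace this $x_j$ by $y_j$.
>
> **Until:** the stopping rule is met.
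>
> **Output:** $\Pi_k\big(\frac1n\sum_jx_j\big)$.

Each iteration uses one gradient and $t-1$ projections. For $t=2$ the algorithm is projected gradient descent.

**Theorem 1 (arbitrary dictionaries).** *Assume (2) with $\kappa<t$. Let $\hat x\in\Sigma_k$ be arbitrary, and put*

$$\varepsilon=\sup\{\langle\nabla\ell(\hat x),v\rangle: v\in\Sigma_{2k},\ \|v\|\le1\}.$$

*The mean $z^m$ of the estimates after $m$ iterations of EMP satisfies*

$$\|z^m-\hat x\|\le\sqrt\kappa\left(1-\frac{t-\kappa}{2(t-1)^2}\right)^{m/2}\|\hat x\|+\frac{5(t-1)}{t-\kappa}\cdot\frac\varepsilon\mu. \tag{5}$$

*The $k$-sparse output $\Pi_k(z^m)$ satisfies twice this bound.*

At order $4k$, condition (4) thus becomes $\kappa<4$, with no RIP. For least squares this means a D-RIP constant of the measurement matrix below $3/5$. The bound in [4, Theorem 2.1] needs that constant below $0.21$, even with exact projections.

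For low-rank matrices, $\Pi_k$ is a truncated singular value decomposition. For general dictionaries it can be intractable. Under the RIP it can be avoided, as in [1].

**Corollary (inner products only).** *Assume (2), (3) and $\kappa'=\kappa\chi<t$. Run EMP on $\alpha\mapsto\ell(D\alpha)$ in the standard basis, with constants $(1-\delta)\mu$ and $(1+\delta)L$. This uses only the inner products $\langle\nabla\ell,d_i\rangle$ and hard thresholding. For every $\hat x\in\Sigma_k$, the mean coefficient vector $\alpha^m$ satisfies*

$$\|D\alpha^m-\hat x\|\le\sqrt{\kappa'\chi}\left(1-\frac{t-\kappa'}{2(t-1)^2}\right)^{m/2}\|\hat x\|+\frac{5(t-1)\sqrt{2k(1+\delta)}}{(t-\kappa')(1-\delta)\mu}\,\epsilon(\hat x).$$

The next two theorems concern all methods that know $D,k,t,\mu,L$ and learn about $\ell$ through queries. A query at any point $x\in\mathbb R^N$ returns $\ell(x)$ and $\nabla\ell(x)$. Computation between queries is unrestricted. Define

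$$c(\delta)=\begin{cases}4(1-\delta)/(1+\delta),&0\le\delta\le1/3,\\[2pt] (1+\delta)/(2\delta),&1/3\le\delta<1.\end{cases}$$

**Theorem 2 (lower bound).** *Fix $t\ge2$, $\delta\in[0,1)$ and $\kappa>c(\delta)t$. There are $C,b>0$ such that, for every $k$, there exist*

- *a dictionary of $p\le Ck$ atoms in $\mathbb R^{p+1}$ satisfying (3), and*
- *a family of convex losses satisfying (2) with common constants $L/\mu\le\kappa$, each having a global minimizer $\hat x\in\Sigma_k$ with $\|\hat x\|\le\sqrt\chi$,*

*with the following property. For every randomized method making at most $M$ queries, there is a loss in the family on which its output is within $1/2$ of $\hat x$ with probability at most $(M+1)e^{-bk}$.*

Since $c(\delta)\to1$ as $\delta\to1$, no method of this kind can replace $t$ in Theorem 1 by a larger constant.

**Theorem 3 (upper bound under the RIP).** *Assume (2), (3) and*

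$$\kappa\le c(\delta)(t-3)-4,$$

*which holds in particular if $\kappa\le c(\delta)t-16$. Suppose that $\hat x\in\Sigma_k$ has $\nabla\ell(\hat x)=0$ and $\|\hat x\|\le R$, with $R$ known. For every integer $J\ge1$, a randomized method finds a point within $2^{-J}R$ of $\hat x$, with probability at least $2/3$, using $O\big(\kappa^4tkpJ^3/(1-\delta)^2\big)$ queries.*

Theorem 3 bounds queries only, not running time. For least squares, the branch $4t/\chi$ of the upper bound already follows from [9]. For $\delta>1/3$, the coefficient $c(\delta)$ is strictly larger than $4/\chi$, by a factor that is unbounded as $\delta\to1$.

## 4. Proof of the theorems

We state three lemmas, derive the theorems, and then prove the lemmas.

Several ideas come from earlier work. A loss at the mean plus a variance penalty is the Q-aggregation functional [11], and regularization is also used for sparse optimization in [7]. Sparsifying a mean by sampling is Maurey's method [12]. The hard losses combine a quadratic with one flat direction, as in the counterexample of [9], with the classical device of hiding a direction from an oracle [13].

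**Lemma 1.** *Fix $\hat x\in\Sigma_k$. For a state $x_1,\dots,x_n$ of EMP with mean $z$, put*

$$V=\frac1n\sum_j\|x_j-z\|^2,\qquad Q=\frac1n\sum_j\|x_j-\hat x\|^2=V+\|z-\hat x\|^2,$$

$$\Psi=\ell(z)-\ell(\hat x)+\frac\mu2V.$$

*The value $\Psi'$ after one iteration satisfies*

$$n(\Psi'-\Psi)\le-\Psi+\frac{L-\mu}{2n}\,Q. \tag{6}$$

For the second lemma, let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$, where $p\ge s=tk$. For $\theta>0$ put

$$b_i=e_i+\sqrt{\theta/s}\;e_0\quad(1\le i\le p),\qquad o=\sqrt{\theta/t}\;e_0,\qquad \sigma^2=\frac{\theta}{t(1+\theta)}.$$

For a $k$-subset $T$ of $\{1,\dots,p\}$, let $w_T=k^{-1/2}\sum_{i\in T}e_i$. Let $C_T$ be the convex hull of $w_T$ and the closed ball of radius $\rho$ about $0$. Define

$$F_T(y)=\tfrac12\operatorname{dist}(y-o,\,C_T)^2.$$

**Lemma 2.** *Let $0<\rho<\sigma^3/7$.*

1. *$F_T$ is convex and is minimized at $o+w_T$.*
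2. *$F_T$ satisfies (2) for the dictionary $(b_i)$, with $L=1$ and $\mu=\sigma^2-7\rho/\sigma$.*
3. *If $\langle y-o,w_T\rangle\le\rho\|y-o\|$, the value and gradient of $F_T$ at $y$ equal those of $F_0(y)=\frac12(\|y-o\|-\rho)_+^2$.*

**Lemma 3.** *Assume (2), (3) and $r=t-3\ge1$. Let $\alpha$ be a random $k$-sparse vector taking finitely many values. Put $\bar x=\mathbb E D\alpha$ and $W=\mathbb E\|D\alpha-\bar x\|^2$. There are a fixed $a\in\mathbb R^p$ and a random $\zeta\in\mathbb R^p$ such that $Z=D\zeta$ has mean $\bar x$ and the following hold.*

1. *$|\operatorname{supp}a\cup\operatorname{supp}\zeta|<(t-1)k$.*
2. *Each $a_i$ and each $\zeta_i$ lies in the convex hull of the possible values of $\alpha_i$.*
3. *$\mathbb E\|Z-Da\|^2\le\chi W/r$.*
4. *For $\gamma\in[0,1]$ and $z=(1-\gamma)Da+\gamma Z$, we have $\mathbb E\langle\nabla\ell(z),Z-\bar x\rangle\le\gamma LW/r$.*

*The construction of $a$ and $\zeta$ does not depend on $\ell$.*

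### Proof of Theorem 1 and the Corollary

Each $x_j-\hat x$ lies in $\Sigma_{2k}$, so $|\langle\nabla\ell(\hat x),z-\hat x\rangle|\le\varepsilon\sqrt Q$. By D-RSC,

$$\Psi\ge\frac\mu2Q-\varepsilon\sqrt Q. \tag{7}$$

Put $\eta=(t-\kappa)/(2n)\in(0,1/2]$. Then $(L-\mu)/n=(1-2\eta)\mu\le(1-\eta)^2\mu$. Since $\varepsilon\sqrt Q\le\eta\mu Q/2+\varepsilon^2/(2\eta\mu)$, inequality (7) gives

$$(1-\eta)\frac\mu2Q\le\Psi+\frac{\varepsilon^2}{2\eta\mu}.$$

Substituting in (6),

$$\Psi'\le\Big(1-\frac\eta n\Big)\Psi+\frac{\varepsilon^2}{2n\eta\mu},\qquad\text{so}\qquad \Psi_m\le\Big(1-\frac\eta n\Big)^m\Psi_0+\frac{\varepsilon^2}{2\eta^2\mu}.$$

By D-RSS,

$$\Psi_0\le\varepsilon\|\hat x\|+\frac L2\|\hat x\|^2\le\frac\mu2\Big(\sqrt\kappa\|\hat x\|+\frac\varepsilon\mu\Big)^2.$$

Solving (7) gives $\sqrt Q\le2\varepsilon/\mu+\sqrt{2\Psi_+/\mu}$. Hence

$$\|z^m-\hat x\|\le\sqrt{Q_m}\le\sqrt\kappa\Big(1-\frac\eta n\Big)^{m/2}\|\hat x\|+\Big(3+\frac1\eta\Big)\frac\varepsilon\mu.$$

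As $3+1/\eta\le5/(2\eta)$, this proves (5). The bound for the output follows from $\|\Pi_k(z)-z\|\le\|\hat x-z\|$.

For the Corollary, (3) shows that $\ell(D\alpha)$ satisfies (2) in the standard basis with the stated constants. Its noise level $\varepsilon$ is at most $\sqrt{2k}\,\epsilon(\hat x)$. Apply (5) to the coefficients, and use (3) to return to signal norms. ∎

### Proof of Theorem 2

Take the atoms

$$d_i=\sqrt{1-\delta}\,\Big(e_i+\sqrt{(\chi-1)/s}\;e_0\Big),\qquad 1\le i\le p.$$

An $s$-sparse $\alpha$ has $(\sum_i\alpha_i)^2\le s\|\alpha\|^2$, so (3) holds.

Put $\theta=\max\{\chi-1,1\}$ and $Ax=\sum_{i\ge1}x_ib_i$. For nonzero $x\in\Sigma_s$, the ratio $\|Ax\|^2/\|x\|^2$ equals $(1+\theta y)/(1+(\chi-1)y)$ for some $y\in[0,1]$. It therefore lies in $[1,(1+\theta)/\chi]$.

Let $\ell_T(x)=F_T(Ax)$. By Lemma 2, this loss is convex and satisfies (2) with

$$\frac L\mu=\frac{1+\theta}{\chi(\sigma^2-7\rho/\sigma)}.$$

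As $\rho\to0$, this ratio tends to $t(1+\theta)^2/(\chi\theta)=c(\delta)t$. Fix $\rho<\sigma^3/7$, independent of $k$, so that the ratio is at most $\kappa$. Set $p=\lceil16e^2k/\rho^4\rceil$, which exceeds $s$.

The point $\hat x_T=w_T+\sqrt{(\chi-1)/t}\;e_0$ lies in $\Sigma_k$ and has norm at most $\sqrt\chi$. It minimizes $\ell_T$, because $A\hat x_T=o+w_T$.

Choose $T$ uniformly at random. We claim that every fixed $v$ satisfies

$$\Pr\{\langle v,w_T\rangle>\rho\|v\|\}\le e^{-\rho^2k/4}. \tag{8}$$

We may assume $\|v\|=1$. The set $B=\{i\ge1:|v_i|>\rho/(2\sqrt k)\}$ has at most $4k/\rho^2$ elements, and

$$\langle v,w_T\rangle\le\rho/2+\sqrt{|T\cap B|/k}.$$

So the event in (8) forces $|T\cap B|\ge j:=\lceil\rho^2k/4\rceil$. This has probability at most

$$\binom kj\Big(\frac{|B|}p\Big)^j\le\Big(\frac{16ek}{\rho^4p}\Big)^j\le e^{-j},$$

which proves (8).

Now fix the random bits of the method and run it on $F_0(Ax)$ for at most $M$ queries. For each query $x$, form the vector $Ax-o$. Form one more vector $v_{\rm out}$ by setting the zeroth coordinate of the output to zero. These vectors do not depend on $T$.

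By (8), with probability at least $1-(M+1)e^{-\rho^2k/4}$ they all satisfy $\langle v,w_T\rangle\le\rho\|v\|$. In that event, Lemma 2(3) shows that the run on $\ell_T$ is identical. Its output cannot be within $1/2$ of $\hat x_T$. Otherwise $\|v_{\rm out}-w_T\|\le1/2$, which gives

$$\langle v_{\rm out},w_T\rangle\ge\tfrac12\ge\tfrac13\|v_{\rm out}\|>\rho\|v_{\rm out}\|.$$

Averaging over the random bits and choosing the worst $T$ proves the theorem, with $b=\rho^2/4$. ∎

### Proof of Theorem 3

Divide $\ell$ by $\mu$, so that $\mu=1$ and $L=\kappa$. We describe a stage that starts from $y_0$ with $\|y_0-\hat x\|\le1$ and returns a point within $1/2$ of $\hat x$, with failure probability at most $1/(3J)$. Any other radius $R'$ reduces to this case by using $\ell(R'x)/R'^2$. Running $J$ stages from $0$ then proves the theorem.

Write $\hat x=D\hat\alpha$ with $\hat\alpha$ $k$-sparse, and define

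$$\mathcal A=\{\alpha\ k\text{-sparse}:\|D\alpha-y_0\|\le1\},\qquad \Phi(\alpha)=(\alpha,\|D\alpha-y_0\|^2),\qquad K=\operatorname{conv}\Phi(\mathcal A).$$

By (3), $\mathcal A$ has diameter at most $\Delta=2/\sqrt{1-\delta}$. So $K$ is compact, with diameter at most $\Delta+1$.

*Step 1: one query.* Every $\omega\in K$ equals $\mathbb E\Phi(\alpha)$ for some finitely supported random $\alpha\in\mathcal A$. Apply Lemma 3 to this $\alpha$, with $\gamma=\max\{0,1-2/\chi\}$. This choice gives

$$\gamma+\frac{(1-\gamma)^2\chi}{4}=\frac1{c(\delta)}.$$

Draw $Z$, query $g=\nabla\ell(z)$, and define

$$f(x)=\Big(\kappa-\frac15\Big)\|z-x\|^2-(\kappa+1)\langle g,Z-x\rangle-\frac{(\kappa+1)^2}4\|Z-z\|^2.$$

Expanding the first term about $y_0$ gives an affine function $\tilde f$ with $f(D\alpha)=\tilde f(\Phi(\alpha))$.

*Step 2: the value at $\hat x$.* Let $U$ be spanned by the atoms used by $a$, $\zeta$ and $\hat\alpha$. By Lemma 3(1), there are fewer than $tk$ of them. On $U$ the loss is $1$-strongly convex and $\kappa$-smooth, and $\nabla\ell(\hat x)=0$. The standard inequality for such functions [14, Theorem 2.1.12] reads

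$$\|P_Ug\|^2+\kappa\|z-\hat x\|^2\le(\kappa+1)\langle g,z-\hat x\rangle,$$

where $P_U$ is the orthogonal projection onto $U$. Combining it with $\|P_Ug+\frac{\kappa+1}2(Z-z)\|^2\ge0$ gives

$$\tilde f(\Phi(\hat\alpha))=f(\hat x)\le-\tfrac15\|z-\hat x\|^2. \tag{9}$$

*Step 3: the value at $\omega$.* For fixed $z$ we have $\mathbb E_\alpha\|z-D\alpha\|^2\ge W$. Also $Z-z=(1-\gamma)(Z-Da)$. Parts 3 and 4 of Lemma 3 therefore give

$$\mathbb E_Z\,\tilde f(\omega)\ge W\left(\kappa-\frac15-\frac{(\kappa+1)^2}{c(\delta)r}\right)\ge0. \tag{10}$$

The last step uses $c(\delta)r\ge\kappa+4$ and $(\kappa-\frac15)(\kappa+4)\ge(\kappa+1)^2$ for $\kappa\ge1$.

*Step 4: the gradient of $\tilde f$.* It equals

$$\Big(D^{\mathsf T}\big[(\kappa+1)g-2(\kappa-\tfrac15)(z-y_0)\big],\ \kappa-\tfrac15\Big).$$

By Lemma 3(2), each coefficient of $z$ differs from the corresponding coefficient of $\hat x$ by at most $\Delta$. Hence $\|z-\hat x\|\le\Delta\sqrt{2tk}$.

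Condition (2) holds on $U+\operatorname{span}(d_i)$, so the gradient of the restricted loss is $\kappa$-Lipschitz there. This gives $|\langle g,d_i\rangle|\le\sqrt2\,\kappa\|z-\hat x\|$ for every $i$. Thus $\|\nabla\tilde f\|\le G$ for a known $G=O(\kappa^2\Delta\sqrt{tkp})$.

*Step 5: iteration.* We use online projected gradient descent [15]. Start at any $\omega_1\in K$. Build $z_m$ and $\tilde f_m$ from $\omega_m$ by Step 1. Let $\omega_{m+1}$ be the projection onto $K$ of

$$\omega_m-\frac{\Delta+1}{G\sqrt M}\nabla\tilde f_m.$$

Telescoping $\|\omega_m-\Phi(\hat\alpha)\|^2$ gives the usual regret bound, for every realization:

$$\sum_{m=1}^M\big[\tilde f_m(\omega_m)-\tilde f_m(\Phi(\hat\alpha))\big]\le(\Delta+1)G\sqrt M.$$

Take expectations, using (9) and, conditionally on the past, (10). The average $\bar z$ of the $z_m$ satisfies

$$\mathbb E\|\bar z-\hat x\|^2\le5(\Delta+1)G/\sqrt M.$$

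For $M=\lceil(60J(\Delta+1)G)^2\rceil$, Markov's inequality gives $\Pr\{\|\bar z-\hat x\|>1/2\}\le1/(3J)$. The total number of queries is $JM$, which is of the stated order. ∎

### An auxiliary proposition

Lemma 3 needs a covariance inequality for the pivotal sampling scheme of Deville and Tillé [16].

**Proposition.** *Let finitely many numbers $q_i\in[0,1]$ have integer sum $m$. There is a random $m$-element set $S$, with $\Pr\{i\in S\}=q_i$, that has the following property. Take any vectors $Y_i$ and put $Y_S=\sum_{i\in S}Y_i$. Let $h$ be a vector-valued map on $m$-element sets such that*

$$\langle h(S_1)-h(S_2),Y_{S_1}-Y_{S_2}\rangle\le0\quad\text{whenever }|S_1\setminus S_2|=1.$$

*Then $\mathbb E\langle h(S),Y_S-\mathbb EY_S\rangle\le0$.*

*Proof.* We use induction on the number of $q_i$ in $(0,1)$. If there are none, $S$ is deterministic. Otherwise there are at least two, say $q_i$ and $q_j$.

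Define $q'$ by $q_i'=\min\{1,q_i+q_j\}$ and $q_j'=q_i+q_j-q_i'$, leaving the other entries unchanged. Let $q''$ be $q'$ with $i$ and $j$ interchanged. Then $q=\tau q'+(1-\tau)q''$ for some $\tau\in[0,1]$.

Take $S'$ for $q'$ by induction, and let $S''$ be its image under the interchange. By relabelling, $S''$ has the required property for $q''$. Using an independent coin, let $S=S'$ with probability $\tau$ and $S=S''$ otherwise.

By the law of total covariance, the expectation to be bounded is the sum of two nonpositive conditional terms and

$$\tau(1-\tau)(q_i'-q_j')\,\mathbb E\langle h(S')-h(S''),Y_i-Y_j\rangle.$$

Since $q_i'=1$ or $q_j'=0$, either $S''=S'$, or $S''$ is obtained from $S'$ by replacing $i$ with $j$. So this term is also nonpositive. ∎

### Proof of Lemma 1

Suppose $x_j$ is replaced by $y\in\Sigma_k$, and put $h=y-x_j$. The mean becomes $z+h/n$, and the variance becomes

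$$V+\frac2n\langle x_j-z,h\rangle+\frac{n-1}{n^2}\|h\|^2.$$

The old and new means lie in the span of at most $(n+1)k=tk$ atoms. By D-RSS, $n$ times the change in $\Psi$ is at most

$$m_j(y):=\langle u_j,y-x_j\rangle+\frac\beta2\|y-x_j\|^2.$$

EMP minimizes $m_j(y)$ over all $j$ and all $y\in\Sigma_k$. Consequently

$$n(\Psi'-\Psi)\le\frac1n\sum_jm_j(\hat x)=\langle\nabla\ell(z),\hat x-z\rangle-\mu V+\frac\beta2Q.$$

The points $z$ and $\hat x$ also lie in the span of at most $tk$ atoms. By D-RSC,

$$\langle\nabla\ell(z),\hat x-z\rangle\le\ell(\hat x)-\ell(z)-\frac\mu2(Q-V).$$

Therefore $n(\Psi'-\Psi)\le-\Psi+(\beta-\mu)Q/2$, which is (6). ∎

### Proof of Lemma 2

Write $w=w_T$ and $v=y-o$. Let $\Pi$ be the projection onto the compact convex set $C_T$. Half the squared distance to such a set is convex, and its gradient $v-\Pi(v)$ is $1$-Lipschitz. This proves part 1 and gives $L=1$.

For part 3, the case $\|v\|\le\rho$ is immediate. If $\|v\|>\rho$, the hypothesis places $C_T$ in the half-space $\{x:\langle x,v\rangle\le\rho\|v\|\}$. So $\Pi(v)=\rho v/\|v\|$, which is also the projection onto the ball.

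It remains to prove D-RSC. Let $U=\operatorname{span}\{b_i:i\in S\}$ with $|S|=s$, and put $f=|T\cap S|/k$. Inside the span of $e_0$ and the $e_i$ with $i\in S$, the space $U$ is the hyperplane with normal $e_0-\sqrt{\theta/s}\sum_{i\in S}e_i$. This normal has squared norm $1+\theta$. Its inner products with $o$ and $w$ are $\sqrt{\theta/t}$ and $-f\sqrt{\theta/t}$. Since $\sigma^2\le1/2$, we obtain

$$\|P_Uw\|^2=f-\sigma^2f^2\le1-\sigma^2, \tag{11}$$

and, for $0\le\lambda\le1$,

$$\operatorname{dist}(o+\lambda w,U)\ge\sigma(1-\lambda f)\ge\sigma(1-\lambda). \tag{12}$$

The set $C_T$ is the union of the balls with centre $\lambda w$ and radius $(1-\lambda)\rho$, for $0\le\lambda\le1$. Let $y\in U$ with $v\ne w$. By (12) and $\rho<\sigma$, we have $v\notin C_T$. The nearest ball is found by minimizing $\|v-\lambda w\|+\lambda\rho$. Hence

$$\Pi(v)=\lambda w+\rho(1-\lambda)\frac{v-\lambda w}{\|v-\lambda w\|}, \tag{13}$$

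where $\lambda$ is the nearest point of $[0,1]$ to

$$\langle v,w\rangle-\frac{\rho}{\sqrt{1-\rho^2}}\,\big\|v-\langle v,w\rangle w\big\|.$$

Now move $y$ along a line in $U$ with unit direction $h$. Both $\lambda$ and $\Pi(v)$ are Lipschitz along the line, and $v=w$ at no more than one point. Almost everywhere, either $\dot\lambda=0$ or $|\dot\lambda-\langle w,h\rangle|\le2\rho$. So $|\dot\lambda|\le2$, and by (11),

$$\dot\lambda\langle w,h\rangle\le1-\sigma^2+2\rho.$$

By (12), the derivative of the second term in (13) has norm at most

$$2\rho+\frac{3\rho(1-\lambda)}{\|v-\lambda w\|}\le2\rho+\frac{3\rho}\sigma.$$

Thus the derivative of $\langle v-\Pi(v),h\rangle$ is at least $\sigma^2-7\rho/\sigma$ almost everywhere. Integrating twice gives the lower bound in (2). ∎

### Proof of Lemma 3

Put $\bar\alpha=\mathbb E\alpha$ and $\nu_i=\Pr\{\alpha_i\ne0\}$, so that $\sum_i\nu_i\le k$. Discard the indices with $\nu_i=0$. Call $i$ *heavy* if $(r+1)\nu_i\ge1$, and *light* otherwise. Let $H$ be the set of heavy indices. Let $a$ agree with $\bar\alpha$ on $H$ and vanish elsewhere.

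We construct two random vectors $\zeta$ with mean $\bar\alpha$, and then choose between them.

*Sampling coordinates.* For light $i$ put $q_i=(r+1)\nu_i$. If necessary, add a dummy index, representing the zero vector, to round $\sum q_i$ up to an integer. Draw $S$ by the Proposition, and put

$$\zeta=a+\sum_{i\in S}\frac{\bar\alpha_i}{q_i}e_i.$$

The joint support of $a$ and $\zeta$ has size at most $\lceil|H|+\sum q_i\rceil\le(r+1)k$. For light $i$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\alpha_i\ge\bar\alpha_i^2\,\frac{1-\nu_i}{\nu_i}\ge\frac{r\bar\alpha_i^2}{q_i}.$$

If $\alpha'$ is an independent copy of $\alpha$, then

$$W=\tfrac12\mathbb E\|D(\alpha-\alpha')\|^2\ge(1-\delta)\sum_i\operatorname{Var}\alpha_i.$$

This sampler therefore satisfies

$$\mathbb E\|Z-Da\|^2\le(1+\delta)\sum_{i\text{ light}}\frac{\bar\alpha_i^2}{q_i}\le\frac{\chi W}r. \tag{14}$$

*Sampling whole vectors.* Let $l(\alpha)$ be the number of nonzero light coordinates of $\alpha$. Order the possible values of $\alpha$ by increasing $l$. Cut the distribution into $r$ consecutive slices of mass $1/r$, splitting point masses where needed. Draw $\alpha^{(j)}$ independently from the $j$-th normalized slice, and put $\zeta=\frac1r\sum_j\alpha^{(j)}$.

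For $j<r$ we always have $l(\alpha^{(j)})\le\mathbb E\,l(\alpha^{(j+1)})$, and $l(\alpha^{(r)})\le k$. If light indices exist, the joint support of $a$ and $\zeta$ thus has size at most

$$|H|+r\sum_{i\text{ light}}\nu_i+k<(r+2)k.$$

If there are none, its size is at most $|H|\le(r+1)k$. By independence and the law of total variance, this sampler satisfies

$$\mathbb E\|Z-\bar x\|^2\le W/r. \tag{15}$$

*The choice.* For both samplers,

$$\mathbb E\|Z-Da\|^2=\|\bar x-Da\|^2+\mathbb E\|Z-\bar x\|^2.$$

So the one with the smaller variance satisfies both (14) and (15). We choose it. This proves parts 1 and 3, since $r+2=t-1$.

Part 2 is clear for means and averages. For a light index, $0$ is a possible value of $\alpha_i$, and $\bar\alpha_i/q_i=\mathbb E[\alpha_i\mid\alpha_i\ne0]/(r+1)$. This covers the remaining cases.

For part 4, put $h=\nabla\ell(z)-Lz$. Consider two outcomes that differ by one swap in $S$, or in one vector $\alpha^{(j)}$. The corresponding points $z,z'$ lie in the span of at most $(r+3)k=tk$ atoms. Applying D-RSS in both directions gives $\langle h-h',z-z'\rangle\le0$. Hence

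$$\langle h-h',Z-Z'\rangle\le0.$$

This also holds for $\gamma=0$, when $h=h'$.

For the first sampler, the Proposition with $Y_i=\bar\alpha_id_i/q_i$ now gives $\mathbb E\langle h,Z-\bar x\rangle\le0$. For the second, let the superscript $[j]$ denote independent resampling of $\alpha^{(j)}$. Then

$$\mathbb E\langle h,Z-\bar x\rangle=\frac12\sum_j\mathbb E\langle h-h^{[j]},Z-Z^{[j]}\rangle\le0.$$

In either case, by (15),

$$\mathbb E\langle\nabla\ell(z),Z-\bar x\rangle\le L\,\mathbb E\langle z,Z-\bar x\rangle=\gamma L\,\mathbb E\|Z-\bar x\|^2\le\frac{\gamma LW}r.\qquad∎$$

## 5. Conclusion

With exact $k$-sparse projections, matching pursuit needs no isometry assumption on the dictionary. At order $tk$, EMP converges linearly up to a noise term for $\kappa<t$. For $\kappa>t$, every method based on values and gradients needs exponentially many queries on some dictionaries. At the order $4k$ used in [1], the threshold is therefore 4. With inner products alone, the sufficient condition (4) improves to $\kappa\chi<4$.

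For noiseless problems, an RIP constant $\delta$ moves the query threshold to within 16 of $c(\delta)t$. We have not settled the endpoint $\kappa=t$ or the exact additive term, and we make no claim that the range in Theorem 3 can be reached in polynomial time.
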